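# Persistent, Not Cumulative: When Composed Tasks Can Be Executed with Horizon-Free Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained model can carry out a task outside its pretraining support by following a plan of familiar subtasks. The standard guarantee adds up the errors of the $K$ steps. Resampling removes random errors, but a model with small average error $\varepsilon$ may be wrong on the same states at every call. We determine when such persistent errors must accumulate, for every library of reversible skills that preserve the state distribution. If the group generated by the skills has Kazhdan's property (T), a deterministic executor makes $\mathrm{poly}(K)$ calls to the one-step model and has error $O(\varepsilon)$ on every plan, whatever its length. It needs no verifier and only compares model outputs for equality. Without property (T), every executor has worst-case error $\Omega(\min\{1,\varepsilon\sqrt K\})$, even with unlimited calls. We also determine the minimax error of each individual plan up to a constant factor. Finally, placing any finite family of low-degree subtasks on three registers gives a library with property (T). One fixed library of this kind expresses all Toffoli circuits over a prime field.

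## 1 Introduction

In-Context Learning (ICL) lets a language model perform a task specified by a few demonstrations (Brown et al., 2020). In the Bayesian account, the demonstrations select one of the tasks represented in pretraining (Xie et al., 2022). Tong, Zeng, and Zhang (2026) extend this account to an unsupported task that is a composition of $K$ supported subtasks. Their bound is the sum of the $K$ step errors, so it requires the model's own error to shrink like $1/K$.

For a fixed model, the usual remedy is to sample each step several times and vote. This works when the correct next state is the most likely output at every visited state (Meyerson et al., 2025; Zhao et al., 2026). A small pretraining loss promises much less, because it controls only an average over states. The model may be confidently wrong on an $\varepsilon$ fraction of them, and a trajectory of length $1/\varepsilon$ can be expected to meet one. Our first question is therefore: *How much error is unavoidable on a composed task when the one-step model is accurate only on average?*

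Skills usually satisfy laws, so different sequences of calls should lead to the same state. This gives redundancy that does not depend on sampling. Using it is difficult, since every long route may contain errors and every consistency check calls the same faulty model. Our second question is: *When can an efficient executor use these laws to make its error independent of the horizon?*

**Our Contributions.** We answer both questions for reversible skills.

- **The Exact Rate of Error Accumulation (Section 3).** The minimax error on a composed task $g$ is $\Theta(\min\{1,\varepsilon W(g)\})$, where $W(g)$ depends only on the laws. If the library has spectral gap $\kappa>0$, then $W\le1/\kappa$. Otherwise $W$ reaches order $\sqrt K$ at every horizon $K$.

- **Efficient Horizon-Free Execution (Section 4).** This is our main result. Whenever $\kappa>0$, polynomially many one-step calls give error $O(\varepsilon/\kappa)$ on every plan. The errors may be placed adversarially, and the number of calls does not depend on the number of states.

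- **Libraries with a Spectral Gap (Section 5).** Three registers give $\kappa\ge1/12$ for arbitrary polynomial subtasks of degree $d$ over $\mathbb F_p$, provided $p\ge16d$.

In this setting, then, horizon-free execution is either impossible or possible in polynomial time, and property (T) decides which.

## 2 Problem Setup

**Skills and Laws.** A *library* consists of a nontrivial group $\Gamma$ with identity $e$, a finite generating set $\mathcal T=\mathcal T^{-1}$ of *skills*, and a prior $\pi$ on $\mathcal T$ with $\pi(t)=\pi(t^{-1})\ge\pi_{\min}>0$. The relations of $\Gamma$ are the *laws* known to the executor. A *plan* is a sequence $t_0,\dots,t_{K-1}$ of skills, and its composed task is $g=t_{K-1}\cdots t_0$. We write $|g|$ for the length of a shortest plan for $g$.

**Worlds and Models.** A *world* is a standard Borel probability space $(\mathcal S,P)$ with a Borel action $x\mapsto gx$ of $\Gamma$ that preserves $P$. The basic example is a finite state space with the uniform distribution, on which the skills act as permutations obeying the laws. A *model* is an arbitrary family of Borel maps $M_t:\mathcal S\to\mathcal S$. Its one-step error is

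$$\varepsilon=\Pr_{t\sim\pi,\;x\sim P}[M_t(x)\ne tx].$$

Nothing is assumed about the model on composed tasks. Stochastic in-context predictors are treated in Corollary 4.3.

**Executors.** An executor knows the library and receives a plan and a query $x\sim P$. Its error is the probability that it fails to output $gx$. It does not know the true action.

- An *unrestricted* executor sees $(\mathcal S,P)$, the entire model, and a bound on $\varepsilon$. It may be randomized.
- A *black-box* executor can only call $M_t$ on states it already holds and test two states for equality.

Let $R(g,\varepsilon)$ be the minimax error of unrestricted executors on $g$, over all worlds and all models with one-step error at most $\varepsilon$.

**Spectral Gap.** Let $\mu$ be the law that equals $e$ with probability $1/2$ and is drawn from $\pi$ otherwise. For a unitary representation $U$ of $\Gamma$, put $U(\mu)=\mathbb E_{g\sim\mu}U(g)$ and $\Delta=I-U(\mu)$, so that $0\preceq\Delta\preceq I$. Define

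$$\kappa=\inf\langle\Delta v,v\rangle,$$

where the infimum is over unit vectors in representations with no nonzero invariant vector. The condition $\kappa>0$ is Kazhdan's property (T) (Bekka et al., 2008).

## 3 Error Accumulation for a Given Plan

Call a random function $\xi:\Gamma\to\{\pm1\}$ *invariant* if its law is preserved by the shifts $(g\xi)(h)=\xi(hg)$. Put $d_\xi(g)=\Pr[\xi(g)\ne\xi(e)]$ and

$$W(g)=\sup_\xi\frac{d_\xi(g)}{\mathbb E_{t\sim\pi}\,d_\xi(t)}.$$

The supremum is over invariant $\xi$ with nonzero denominator. Thus $W(g)$ is large when a random cut can separate the two ends of the plan while cutting few individual steps.

**Theorem 3.1 (Minimax error).** For every library, every $g\in\Gamma$, and every $\varepsilon\in(0,1]$,

$$\tfrac14\bigl(1-e^{-2\varepsilon W(g)}\bigr)\le R(g,\varepsilon)\le2\varepsilon W(g).$$

For every $K\ge1$, with the convention $1/0=\infty$,

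$$\tfrac16\sqrt{\min\{K,1/\kappa\}}\le\max_{|g|\le K}W(g)\le\min\{K/\pi_{\min},\,1/\kappa\}.$$

The lower bound uses two worlds that obey every law and agree on most single steps, but disagree on the composed task. One model is accurate for both, so further calls cannot help. The proof is in Appendix C.

**Remark 3.2.** If $\chi:\Gamma\to\mathbb Z$ is a nonzero homomorphism, then $W(g)\ge|\chi(g)|/\mathbb E_t|\chi(t)|$, and the resulting lower bound holds on finite state spaces. For example, Tong et al. experiment with $x+1$, $2x$, and $x-3$ modulo $17$. If the executor knows only the laws valid for every odd modulus, the net number of doublings is such a homomorphism. Linear accumulation is then unavoidable, even when inverse skills are available.

## 4 Horizon-Free Execution

### 4.1 Executing Long Plans with a Fixed Model

The upper bound in Theorem 3.1 reads the whole model and searches over all worlds. Our main theorem needs neither operation.

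**Theorem 4.1 (Efficient horizon-free execution).** Suppose $\kappa>0$. There is a deterministic black-box executor such that, for every world, every model with one-step error $\varepsilon$, and every plan of any length $K\ge1$,

$$\Pr_{x\sim P}[\text{output}\ne gx]\le\frac{C\varepsilon}{\kappa},\qquad C=2\cdot10^5.$$

It uses at most $(2K)^c$ calls, comparisons, and other elementary operations, where $c$ depends only on the library. It does not need to know $\varepsilon$.

The proof is in Appendix D. Combining Theorems 3.1 and 4.1 gives the characterization.

**Corollary 4.2.** The following are equivalent.

1. $\Gamma$ has property (T).
2. $\sup_gR(g,\varepsilon)\to0$ as $\varepsilon\to0$.
3. A polynomial-time black-box executor has error $O(\varepsilon)$, uniformly over plans, worlds, and models.

If they fail, then $\max_{|g|\le K}R(g,\varepsilon)\ge\frac14\bigl(1-e^{-\varepsilon\sqrt K/3}\bigr)$ for all $K$ and $\varepsilon$.

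To apply this to ICL, let $z_N^{(t)}(x)$ be a prompt containing $N$ fixed demonstrations of skill $t$ and the query $x$.

**Corollary 4.3 (ICL for composed tasks).** Let $\mathcal S$ be finite and $\kappa>0$. For a stochastic predictor $M$, put $\varepsilon_N=\mathbb E_{t,x}[1-M(tx\mid z_N^{(t)}(x))]$. Every plan can be executed with $(2K)^c$ calls and error at most $C\varepsilon_N/\kappa$.

*Proof.* Sample an answer the first time each pair $(t,x)$ is requested, and cache it. The executor then faces a random deterministic model whose expected one-step error is $\varepsilon_N$. Apply Theorem 4.1 and take expectations. ∎

Since $1-u\le-\log u$, the average one-step log loss bounds $\varepsilon_N$. It therefore controls the error on all composed tasks.

For comparison, suppose the step bound $\varepsilon_N\le\beta e^{-\alpha N}+\varepsilon_M$ of Tong et al. holds. To certify final error $\tau$ for a direct rollout, they ask for $N\ge\alpha^{-1}\log(2K\beta/\tau)$ and $\varepsilon_M\le\tau/(2K)$. Corollary 4.3 replaces $K$ by the constant $C/\kappa$ in both conditions, at the price of more calls.

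### 4.2 How the Executor Works

The executor represents a state $x$ by a *cloud* of guesses for the nearby states $hx$. The main step turns any faulty model into a model on clouds that has half the error and costs a constant factor more to call. After $O(\log K)$ repetitions, the step error is $O(\varepsilon/K)$ and the plan can be followed directly. Errors also arise when the query is encoded and the answer is decoded, but they form a geometric series with sum $O(\varepsilon/\kappa)$.

The difficulty is that errors can be concentrated inside a few clouds, and wrong answers can be consistent with one another. We need a rule that inspects a bounded neighborhood and works for every such arrangement.

For a known distribution of errors, Bayesian posteriors define a positive semidefinite kernel. The spectral gap then forces the quality of a cloud to vary very little between neighboring states, so few clouds are bad. A minimax argument turns these distribution-dependent rules into a single finite lookup table.

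## 5 Libraries with a Spectral Gap

Fix $d,m\ge1$ and a prime $p\ge16d$. An *instance* consists of a dimension $\ell$ and subtasks $f_1,\dots,f_m:\mathbb F_p^\ell\to\mathbb F_p^\ell$ whose coordinates are polynomials of degree at most $d$. The subtasks need not be invertible. Put $f_0=\mathrm{id}$. On three uniformly distributed registers, consider the skills

$$x_1\leftarrow x_1+bx_2,\qquad x_2\leftarrow x_2+bx_3,\qquad x_3\leftarrow x_3+\sum_{i=0}^mb_if_i(x_1),$$

with coefficients in $\mathbb F_p$. The prior chooses one of the three types uniformly and then chooses uniform coefficients. The laws are the identities that hold in every instance, so the executor knows neither $\ell$ nor the $f_i$.

**Theorem 5.1 (Three registers).** This library has $\kappa\ge1/12$. Hence every plan can be executed in polynomial time with error at most $12C\varepsilon$. In particular:

1. If the $f_i$ are linear, the task $x_3\leftarrow x_3+f_{i_K}\circ\cdots\circ f_{i_1}(x_1)$ has a plan of length $O(K^2)$.
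2. For $p=37$, $d=2$, $m=3$ and each $\ell\ge2$, there is an instance in which every circuit of $K$ Toffoli gates $z_i\leftarrow z_i+z_jz_k$ on the $3\ell$ digits has a plan of length $K\cdot\mathrm{poly}(\ell)$.

The gap estimate adapts an argument of Caprace and Kassabov (2023) and is proved in Appendix E.

A second example comes from state tracking. Take $n\ge4$ registers holding elements of any finite group, with skills $x_i\leftarrow x_ix_j^{\pm1}$ and $x_i\leftarrow x_j^{\pm1}x_i$ for $i\ne j$. These obey the laws of an index-two subgroup of $\mathrm{Aut}(F_n)$. That group has property (T) (Kaluba et al., 2019, 2021; Nitsche, 2020), so Theorem 4.1 applies.

## 6 Conclusion

For reversible skills, the laws of the library determine whether persistent errors accumulate. Without property (T), no amount of inference-time computation gives a horizon-free guarantee. With it, average accuracy on single steps transfers to every composed task at polynomial cost. Scratch registers can create the required spectral gap, so the choice of library can change how error scales with the horizon.

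## Appendix A. List of Common Notations

- $\Gamma,\mathcal T,\pi,\kappa$: the group, skills, prior, and spectral gap. $\mathbb E_t$ averages over $t\sim\pi$.
- $\nu=\mu^{*n}$: the law of an $n$-step lazy walk. It is symmetric, and its support $\Lambda$ contains $e$.
- $\mathcal N,B_t,\rho,\delta$: the names, transitions, naming, and defect of a simulator (Appendix D).

Words in the skills are applied from right to left. An equality involving an undefined value is false.

## Appendix B. Related Work

**Error accumulation and voting.** Horizon-dependent bounds are standard in imitation learning (Ross and Bagnell, 2010). Contractive dynamics can remove this dependence (Asadi et al., 2018), but a reversible skill never merges a wrong state with the correct one. Voting against independent faults goes back to von Neumann (1956), and correlated errors leave it with an error floor (Li and Hai, 2026). We take the idea of a hierarchy of simulations from fault-tolerant computation, notably Gács (1986).

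**Self-correction and synchronization.** Blum et al. (1993) correct persistent errors using random self-reducibility. Their program is accurate on uniformly random group elements, whereas our model can be called only on a fixed generating set. Group synchronization uses cycle consistency under random noise (Abbe et al., 2018) or local bounds on corruption (Lerman and Shi, 2019). We assume only a global average bound, so entire neighborhoods may be corrupted.

**Property (T).** It is known that actions of a Kazhdan group that are close on generators are uniformly close; see Kechris (2010) and Ioana et al. (2009) for this circle of ideas. Theorem 3.1 is a quantitative use of those ideas and of the random cuts of Connes and Weiss (1980) and Robertson and Steger (1998).

The closest work to Theorem 4.1 is that of Kun (2016) and Kun and Thom (2019). They improve almost invariant sets and almost automorphisms in graphs whose fraction of defective neighborhoods tends to zero. Here that fraction is fixed, and the graph itself must be corrected locally. The grouping of clouds by a gap in Hamming distance in Appendix D.3 follows Kun and Thom. To our knowledge, Lemma D.1 and the resulting executor are new.

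Theorem 5.1 uses the subgroup-angle method of Dymara and Januszkiewicz (2002) and Ershov and Jaikin-Zapirain (2010). Caprace and Kassabov (2023) applied it to cyclic register updates with monomials and obtained the angle bound $\sqrt{d/p}$.

## Appendix C. Proof of Section 3

A function $\psi:\Gamma\to[0,\infty)$ has *negative type* if $\psi(h'h^{-1})=\|w_h-w_{h'}\|^2$ for some vectors $w_h$ in a Hilbert space. Schoenberg's theorem and the GNS construction then give, for every $\tau>0$, a unitary representation $U$ and a unit vector $v$ with $e^{-\tau\psi(g)}=\langle U(g)v,v\rangle$ (Bekka et al., 2008, Appendix C).

**Lemma C.1.** Let $\kappa>0$, let $\psi$ have negative type, and put $b=\mathbb E_t\psi(t)$. For $h\sim\nu$, let $\zeta_t$ be the law of $ht$ minus the law of $h$. Then

$$\sup_g\psi(g)\le b/\kappa,\qquad-\tfrac12\,\mathbb E_t\sum_{h,h'}\zeta_t(h)\zeta_t(h')\psi(h'h^{-1})\le(1-\kappa)^{2n}b.$$

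*Proof.* First suppose $\psi(g)=\|U(g)v-v\|^2$. We may take $v$ orthogonal to the invariant vectors. Then

$$b=4\langle\Delta v,v\rangle\ge4\kappa\|v\|^2\ge\kappa\psi(g).$$

Take $w_h=U(h)^{-1}v$ and $v_n=U(\mu)^nv$. The second expression equals

$$\mathbb E_t\Bigl\|\sum_h\zeta_t(h)w_h\Bigr\|^2=\mathbb E_t\|U(t)^{-1}v_n-v_n\|^2=4\langle\Delta v_n,v_n\rangle\le(1-\kappa)^{2n}b.$$

For general $\psi$, apply this case to $2(1-e^{-\tau\psi})$, divide by $2\tau$, and let $\tau\to0$. ∎

**Proof of Theorem 3.1.**

*Upper bound on $R$.* The executor chooses any measure-preserving action $\alpha'$ for which the model has error at most $\varepsilon$, and outputs $\alpha'_gx$. If $\alpha$ is the true action, then $\Pr_{t,x}[\alpha_tx\ne\alpha'_tx]\le2\varepsilon$.

Draw $x\sim P$ and partition $\Gamma$ into the level sets of $h\mapsto(\alpha'_h)^{-1}\alpha_hx$. Replacing $x$ by $\alpha_gx$ shifts this partition by $g$, because

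$$(\alpha'_h)^{-1}\alpha_{hg}x=\alpha'_g(\alpha'_{hg})^{-1}\alpha_{hg}x.$$

Give the parts independent uniform signs. The resulting $\xi$ is invariant and has $d_\xi(g)=\frac12\Pr[\alpha_gx\ne\alpha'_gx]$. The executor's error is therefore at most $2\varepsilon W(g)$.

*Lower bound on $R$.* Let $\xi$ be invariant with $b=\mathbb E_td_\xi(t)>0$. Let $\xi^*$ be the pointwise product of a $\mathrm{Poisson}(\varepsilon/b)$ number of independent copies of $\xi$. Then

$$d_{\xi^*}(g)=\tfrac12\bigl(1-e^{-2\varepsilon d_\xi(g)/b}\bigr),\qquad\mathbb E_td_{\xi^*}(t)\le\varepsilon.$$

Take states $(\xi^*,z)$, where $z$ is an independent uniform sign. Both of the following are measure-preserving actions:

$$\alpha_g(\xi^*,z)=(g\xi^*,z),\qquad\alpha'_g(\xi^*,z)=(g\xi^*,\,z\,\xi^*(g)\xi^*(e)).$$

The model $M_t=\alpha_t$ has error at most $\varepsilon$ in both worlds. Their answers for $g$ differ with probability $d_{\xi^*}(g)$, so any executor has error at least $d_{\xi^*}(g)/2$ in one of them. Take the supremum over $\xi$.

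*Upper bounds on $W$.* The function $d_\xi$ is subadditive, which gives $W(g)\le|g|/\pi_{\min}$. It has negative type, with $w_h=\xi(h)/2\in L^2$. Lemma C.1 gives $W(g)\le1/\kappa$.

*Lower bound on $W$.* Put $\gamma=\max\{\kappa,1/K\}$. Some representation contains a unit vector $v$ whose spectral measure for $\Delta$ is carried by $(0,2\gamma)$. Let $\psi(g)=\|U(g)v-v\|^2$. For $0<s\le\min\{1,2\gamma\}$,

$$1-(1-s)^K\ge\tfrac12\min\{Ks,1\}\ge\frac{s}{4\gamma}.$$

Consequently

$$\mathbb E_{g\sim\mu^{*K}}\psi(g)=2\langle(I-(I-\Delta)^K)v,v\rangle\ge\frac{\mathbb E_t\psi(t)}{8\gamma}>0.$$

Take a centered real Gaussian process with covariance $1-\psi(h'h^{-1})/2$, and let $\xi$ be its signs. Two signs differ with probability proportional to the angle between the corresponding unit vectors. Hence $\sqrt{\psi}/4\le d_\xi\le\sqrt{\psi}/2$. By Jensen's inequality, some $g$ with $|g|\le K$ has

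$$W(g)\ge\frac1{2\sqrt{8\gamma}}\ge\frac1{6\sqrt\gamma}.\qquad∎$$

**Proof of Remark 3.2.** Draw $z$ uniformly modulo $2L$, and set $\xi(h)=1$ exactly when $(\chi(h)+z)\bmod2L$ lies in $[0,L)$. Then $d_\xi(h)=|\chi(h)|/L$ whenever $|\chi(h)|\le L$. Choose $L$ large enough for this to cover $g$ and all skills. Since $\xi^*$ factors through $\mathbb Z/2L\mathbb Z$, the two worlds constructed above are finite. ∎

## Appendix D. Proof of Section 4

Assume $\kappa>0$. Fix

$$\eta=\frac1{2400},\qquad\theta=\frac{\kappa\,\pi_{\min}\,\eta^2}{152(|\mathcal T|+1)},$$

and choose $n\ge1$ with $(1-\kappa)^{2n}\le\theta$. In expectations and probabilities, $h$ and $h'$ are independent with law $\nu$.

### D.1 Simulators, views, and tables

A *simulator* is a standard Borel set $\mathcal N$ of *names*, together with partial Borel maps $B_t$ such that $B_ty=y'$ if and only if $B_{t^{-1}}y'=y$. A *naming* of a world is a Borel map $\rho:\mathcal S\to\mathcal N$. Its *defect* is

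$$\delta=\Pr_{t,x}[B_t\rho(x)\ne\rho(tx)].$$

The naming is used only in the analysis. It need not be injective or surjective, and the simulator may behave arbitrarily outside its image.

A *lifted graph* is a graph whose vertices have positions in $\Gamma$. A vertex at position $g$ has at most one outgoing $t$-edge for each skill $t$. That edge ends at position $tg$, and its reverse is a $t^{-1}$-edge. A simulator defines a lifted graph on $\Gamma\times\mathcal N$, with edges $(g,y)\to(tg,B_ty)$.

The *view* from a vertex records which words can be followed from it and which of those words end at the same vertex. The *$r$-view* records this for words of length at most $r$. There are finitely many $r$-views. A vertex of a view *lies over* $g$ if the words reaching it have value $g$. A view or $r$-view is *perfect* if all its words can be followed and words of equal value end at the same vertex. Whether a full view is perfect depends only on the connected component.

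A *table* of radius $r\ge2n+1$ assigns, in each $r$-view, a number in $[0,1]$ to every vertex lying over some $g$ with $|g|\le2n+1$. It must satisfy two conditions:

- the squares of the numbers over any one $g$ sum to at most $1$;
- all numbers in the perfect $r$-view equal $1$.

The tables of a given radius form a compact convex set. Each table extends to larger radii by assigning zero to new vertices.

Given a table $a$, let $a_g(y,y')$ be the number assigned to $(g,y')$ in the $r$-view from $(e,y)$, or zero if that vertex is absent. For $s\in\mathcal T\cup\{e\}$, define

$$A_g(x)=a_g(\rho(x),\rho(gx)),$$

$$G(x)=\mathbb E_h[1-A_h(x)],\qquad F_s(x)=\mathbb E_{h,h'}[1-A_{h'sh^{-1}}(hx)].$$

Thus $F_s(x)$ measures how poorly the table links the neighborhood of $x$ to that of $sx$. Put

$$\Phi_a(x)=\kappa\bigl(F_e(x)+G(x)\bigr)+\frac1\theta\,\mathbb E_t\Bigl[(F_t(x)-F_e(x))^2+(F_t(x)-F_e(tx))^2\Bigr].$$

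**Lemma D.1 (A universal local table).** There is a table $a$, depending only on the library, such that $\mathbb E_x\Phi_a(x)\le25\delta$ for every world, simulator, and naming.

### D.2 Proof of Lemma D.1

**Step 1: A compact set of adversaries.** A *configuration* $\omega$ is a lifted graph with one marked vertex $\sigma(g)$ at each position $g$, such that every component contains a marked vertex. We identify isomorphic configurations.

Every vertex has an address $(g,u)$, meaning the endpoint of the word $u$ followed from $\sigma(g)$. A configuration is determined by which addresses exist and which coincide. Each consistency condition on these data involves finitely many addresses. The configurations therefore form a closed subset $\Omega$ of a countable product of two-point spaces. The group acts continuously on $\Omega$ by shifting positions, with $\sigma_{g\omega}(h)=\sigma_\omega(hg)$.

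Let $Z_t$ be the clopen event that there is no $t$-edge from $\sigma(e)$ to $\sigma(t)$. Exactly one configuration $\omega_0$ avoids all translates of these events. Let $\mathcal M$ be the set of invariant Borel measures $\lambda$ on $\Omega\setminus\{\omega_0\}$ with

$$\mathbb E_t\,\lambda(Z_t)\le1.$$

These measures may have infinite total mass. However, every compact subset of $\Omega\setminus\{\omega_0\}$ is covered by finitely many translates of the $Z_t$, so its mass is bounded uniformly over $\mathcal M$. The defining conditions are closed under convergence on compact open sets. Hence $\mathcal M$ is convex and compact in that topology.

Define $A_g(\omega)$ as the number assigned to $\sigma(g)$ in the $r$-view from $\sigma(e)$, and define $F_s,G,\Phi_a$ by the same formulas as before. The function $\Phi_a$ is locally constant and vanishes near $\omega_0$. Therefore $\int\Phi_a\,d\lambda$ is continuous and affine in $\lambda$. It is also continuous and convex in $a$.

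A naming gives an equivariant map $x\mapsto\omega(x)$: mark the vertices $(g,\rho(gx))$ and retain their components. If $\delta=0$, then $\omega(x)=\omega_0$ almost surely and $\Phi_a=0$. Otherwise the law of $\omega(x)$, restricted away from $\omega_0$ and divided by $\delta$, belongs to $\mathcal M$.

It thus suffices to find one table with $\int\Phi_a\,d\lambda\le25$ for all $\lambda\in\mathcal M$. In Steps 2–5 we fix $\lambda$ and find a table for it.

**Step 2: A Bayesian rule of infinite radius.** Let $I_r$ be the event that the $r$-view from $\sigma(e)$ is imperfect. It is covered by finitely many translates of the $Z_t$, so $\lambda(I_r)<\infty$. Conditional probabilities given an imperfect view are therefore well defined, and Lévy's upward martingale theorem applies on each $I_r$.

For vertices $y,y'$ in the same imperfect component, choose a word $u$ leading from $y$ to $y'$, and let $g$ be its value. Define

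$$q(y,y')=\lambda\bigl(u\text{ leads from }\sigma(e)\text{ to }\sigma(g)\ \big|\ \sigma(e)\text{ has the same view as }y\bigr).$$

To fix a version, take the lower limit of the corresponding ratios for $r$-views, with $0/0=0$. This does not depend on the choice of $u$. By Fatou's lemma, the values $q(y,y')$ over any one position sum to at most $1$.

Set $q=1$ within perfect components and $q=0$ between different components. Define

$$a_\infty(y,y')=\sqrt{q(y,y')\,q(y',y)}.$$

For $y'$ in the component of $y$, this is determined by the view from $y$ and the address of $y'$. Its squares over any one position sum to at most $1$. In Steps 3 and 4, the functions $A_g,F_s,G$ refer to $a_\infty$.

**Step 3: Positive semidefiniteness.** We claim that for almost every $\omega$ there are unit vectors $(v_g)_{g\in\Gamma}$ with

$$\langle v_g,v_{g'}\rangle=a_\infty(\sigma(g),\sigma(g')).\tag{1}$$

The kernel is block diagonal over components, and the block of a perfect component consists of ones. So consider marked vertices $y_i=\sigma(g_i)$, $1\le i\le k$, in one imperfect component. Choose words $u_i$ leading from $y_1$ to $y_i$.

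In another configuration $\omega'$, let $z_i(\omega')$ be the vertex reached from $\sigma_{\omega'}(g_i)$ by following $u_i^{-1}$, if it exists. Let $C_i^r$ be the event that $z_i$ exists and has the same $r$-view as $y_1$. For large $r$ this view is imperfect, so $\lambda(C_i^r)<\infty$. Put

$$Q^r_{ij}=\lambda\bigl(C_i^r\cap C_j^r\cap\{z_i=z_j\}\bigr).$$

For each $\omega'$, the indicators of these events describe an equivalence relation on a subset of the indices. They therefore form a positive semidefinite matrix, and so $Q^r$ is positive semidefinite.

On $C_i^r$, the condition $z_i=z_j$ implies $C_j^r$. It says exactly that $u_ju_i^{-1}$ leads from $\sigma(g_i)$ to $\sigma(g_j)$. Moreover, where $z_i$ exists, its $r$-views generate the same $\sigma$-field as the full view from $\sigma(g_i)$. Lévy's theorem and the invariance of $\lambda$ now give, for almost every $\omega$,

$$Q^r_{ii}>0,\qquad Q^r_{ij}/Q^r_{ii}\longrightarrow q(y_i,y_j).$$

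There are only countably many choices of the $g_i$ and $u_i$, so one null set covers them all. Thus

$$\frac{Q^r_{ij}}{\sqrt{Q^r_{ii}Q^r_{jj}}}\longrightarrow a_\infty(y_i,y_j).$$

The limit is positive semidefinite with unit diagonal, which proves (1).

**Step 4: The Bayesian rule has cost at most 24.** Let $k_t(\omega)=q(\sigma(e),\sigma(t))$. If the view from $\sigma(e)$ is perfect, then $k_t=1$ outside $Z_t$. If it is imperfect, then outside $Z_t$ the number $1-k_t$ is the conditional probability of $Z_t$ given the view. It follows that

$$\int(1-k_t)\,d\lambda\le2\lambda(Z_t).$$

We have $A_t(\omega)=\sqrt{k_t(\omega)k_{t^{-1}}(t\omega)}$ and $tZ_t=Z_{t^{-1}}$. Since $1-\sqrt{bb'}\le(1-b)+(1-b')$ on $[0,1]^2$,

$$\int(1-A_t)\,d\lambda\le4\lambda(Z_t).$$

Define $\psi(g)=2\int(1-A_g)\,d\lambda$, so that $\mathbb E_t\psi(t)\le8$. By (1) and invariance,

$$\psi(g'g^{-1})=\int\|v_g-v_{g'}\|^2\,d\lambda.$$

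The triangle inequality shows that $\psi$ is finite everywhere. As an integral of squared Hilbert distances, it has negative type. The first part of Lemma C.1 gives

$$\int F_e\,d\lambda\le4/\kappa,\qquad\int G\,d\lambda\le4/\kappa.$$

Put $\bar v_s=\mathbb E_hv_{hs}$, a vector of norm at most $1$. Then

$$F_t(\omega)=1-\langle\bar v_e,\bar v_t\rangle,\qquad F_e(\omega)=1-\|\bar v_e\|^2,\qquad F_e(t\omega)=1-\|\bar v_t\|^2.$$

Both differences appearing in $\Phi$ therefore have absolute value at most $\|\bar v_t-\bar v_e\|$. The second part of Lemma C.1 gives

$$\mathbb E_t\int\|\bar v_t-\bar v_e\|^2\,d\lambda\le8\theta.$$

Hence $\int\Phi_{a_\infty}\,d\lambda\le8+16=24$.

**Step 5: Truncation to finite radius.** On each imperfect $r$-view of positive mass, let $a^{(r)}$ be the conditional average of $a_\infty$, address by address. Use zero on imperfect $r$-views of zero mass, and use one on the perfect $r$-view. Jensen's inequality shows that $a^{(r)}$ is a table.

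We claim that $A_g^{(r)}-A_g\to0$ in $L^1(\lambda)$ for $|g|\le2n+1$. Fix a shortest word $u$ for $g$. Let $Z$ be the event that $u$ does not lead from $\sigma(e)$ to $\sigma(g)$. This event has finite mass.

On $Z$, both scores vanish if the two marked vertices lie in different components. Otherwise their common component is imperfect. Lévy's theorem, applied to each of the countably many possible addresses of $\sigma(g)$, gives convergence almost everywhere. Bounded convergence then gives convergence in $L^1(Z)$.

Next let $f$ be one minus the value of $a_\infty$ at the endpoint of $u$ from $\sigma(e)$, with $f=1$ if $u$ cannot be followed. This is a function of the view. It vanishes outside $\bigcup_rI_r$, and $\int f\,d\lambda\le\lambda(Z)+\psi(g)/2<\infty$. Outside $Z$,

$$1-A_g=f,\qquad1-A_g^{(r)}=f_r:=\mathbf 1_{I_r}\,\mathbb E_\lambda[f\mid r\text{-view}].$$

For fixed $r_0$, martingale convergence gives $f_r\to f$ in $L^1(I_{r_0})$. For $r\ge r_0$, the integrals of $f_r$ and $f$ outside $I_{r_0}$ are each at most $\int_{I_{r_0}^c}f\,d\lambda$. This tends to zero as $r_0\to\infty$, proving the claim.

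All scores lie in $[0,1]$, and $\Phi$ involves finitely many of their translates. Therefore $\int\Phi_{a^{(r)}}\,d\lambda<25$ for large $r$.

**Step 6: One table for all adversaries.** As $a$ ranges over tables of all radii, the open sets $\{\lambda:\int\Phi_a\,d\lambda<25\}$ cover $\mathcal M$. Choose a finite subcover, and let $r$ be the largest radius in it. Over tables of radius $r$,

$$\sup_{\lambda\in\mathcal M}\min_a\int\Phi_a\,d\lambda\le25.$$

Both sets are compact and convex. The payoff is separately continuous, convex in $a$, and affine in $\lambda$. Sion's minimax theorem (1958) therefore exchanges the minimum and the supremum. ∎

### D.3 Halving the defect

**Lemma D.2.** From any simulator $(\mathcal N,B)$ one can construct a simulator $(\mathcal N',B')$ and partial maps $\mathrm{up}:\mathcal N\to\mathcal N'$ and $\mathrm{down}:\mathcal N'\to\mathcal N$ with the following properties.

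1. Evaluating $B'_t$, up, or down, or comparing two new names, takes at most $D$ evaluations and comparisons in the old simulator. The constant $D$ depends only on the library.
2. If an ergodic world has a naming $\rho$ with defect $\delta\le\kappa/60000$, then it has a naming $\rho'$ in $\mathcal N'$ with defect at most $\delta/2$. Outside a set of probability $20001\,\delta/\kappa$,
$$\mathrm{up}(\rho(x))=\rho'(x),\qquad\mathrm{down}(\rho'(x))=\rho(x).$$

*Proof.* Use the table of Lemma D.1. For $|g|\le2n+1$, set $L_gy=y'$ when both $a_g(y,y')$ and $a_{g^{-1}}(y',y)$ exceed $3/4$. Since $2(3/4)^2>1$, this defines a partial map, whose inverse is $L_{g^{-1}}$. It can be evaluated with boundedly many old operations. It also satisfies

$$\mathbf 1[L_g\rho(x)\ne\rho(gx)]\le4(1-A_g(x))+4(1-A_{g^{-1}}(gx)).\tag{2}$$

**Clouds.** A *cloud* is a partial map $\varphi:\Lambda\to\mathcal N$. Define

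$$\mathrm{agr}(\varphi,\varphi')=\Pr_h[\varphi(h)=\varphi'(h)],\qquad c_s(\varphi,\varphi')=\Pr_{h,h'}[L_{h'sh^{-1}}\varphi(h)=\varphi'(h')].$$

Call $\varphi$ *coherent* if $c_e(\varphi,\varphi)\ge0.96$. We use three facts.

- **(a)** Replacing one argument of $c_s$ or $\mathrm{agr}$ by a cloud having agreement $b$ with it changes the value by at most $1-b$.
- **(b)** Because each $L_g$ is a function, $\mathrm{agr}(\varphi',\varphi'')\ge c_s(\varphi,\varphi')+c_s(\varphi,\varphi'')-1$.
- **(c)** Two coherent clouds have agreement below $0.1$ or above $0.9$.

For (c), suppose the clouds agree at $h$ but not at $h'$. At least one of them then fails its coherence test at $(h,h')$. Their agreement $b$ therefore satisfies $b(1-b)\le0.08$.

By (a) and (c), agreement above $0.9$ is an equivalence relation on coherent clouds.

**The new names.** An *anchor* is a pair $(h,y)\in\Lambda\times\mathcal N$. Its cloud is $\varphi_{h,y}(h')=L_{h'h^{-1}}y$. Let $\mathcal N'$ consist of the equivalence classes of anchors with coherent clouds, together with one dummy name that has no transitions.

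If $(h'',y'')$ is equivalent to $(h,y)$, their clouds agree at some $h'$, and so

$$y''=L_{h''h'^{-1}}L_{h'h^{-1}}y.$$

Each class therefore has at most $|\Lambda|^2$ members and can be listed from any one of them. We store a name as this finite set.

Let $\mathrm{up}(y)$ be the class of $(e,y)$ when its cloud is coherent. Since the maps $L_h$ are injective, a class contains at most one anchor of the form $(e,y)$. Let down return this $y$ when it exists.

**The new transitions.** Set $B'_t\mathcal C=\mathcal C'$ if $c_t(\varphi,\varphi')\ge0.7$ for the clouds of some members of $\mathcal C$ and $\mathcal C'$.

To see that this is well defined, suppose $\mathcal C''$ also qualifies. By (a), it has a member whose cloud satisfies $c_t(\varphi,\varphi'')>0.6$. Then (b) gives $\mathrm{agr}(\varphi',\varphi'')>0.3$, and (c) gives $\mathcal C''=\mathcal C'$.

The identity $c_t(\varphi,\varphi')=c_{t^{-1}}(\varphi',\varphi)$ gives the required symmetry. Any qualifying anchor $(h'',y'')$ has

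$$y''=L_{h''h'^{-1}}L_{h'th^{-1}}\varphi(h)$$

for some $h,h'\in\Lambda$ and some cloud $\varphi$ of a member of $\mathcal C$. There are boundedly many candidates to test. This proves property 1.

**Few states have bad clouds.** The *true cloud* of $x$ is $\varphi_x(h)=\rho(hx)$. Call $x$ *good* if $c_s(\varphi_x,\varphi_{sx})\ge0.99$ for every $s\in\mathcal T\cup\{e\}$. By (2),

$$1-c_s(\varphi_x,\varphi_{sx})\le4F_s(x)+4F_{s^{-1}}(sx).\tag{3}$$

Lemma D.1 gives

$$\mathbb EF_e\le25\delta/\kappa\le\eta,\qquad\mathbb E_{t,x}(F_e(tx)-F_e(x))^2\le50\theta\delta.$$

By ergodicity, the mean-zero functions in $L^2(P)$ contain no nonzero invariant vector. The spectral gap thus yields $\mathrm{Var}(F_e)\le50\theta\delta/(4\kappa)$. Chebyshev's inequality and Lemma D.1 now give

$$\Pr[F_e>2\eta]\le\frac{13\theta\delta}{\kappa\eta^2},\qquad\Pr\Bigl[\max_t|F_t-F_e|>\eta\Bigr]\le\frac{25\theta\delta}{\pi_{\min}\eta^2}.$$

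Since $24\eta=0.01$, inequality (3) shows that $x$ is good whenever $\max_sF_s\le3\eta$ holds at $x$ and at all its neighbors. By invariance of $P$,

$$\Pr[x\text{ is not good}]\le\frac{38(|\mathcal T|+1)\theta\delta}{\kappa\pi_{\min}\eta^2}=\frac\delta4.\tag{4}$$

**The new naming.** Call an anchor *faithful to $x$* if its cloud has agreement at least $0.99$ with $\varphi_x$. Every good $x$ has a faithful anchor, because

$$\mathbb E_h\,\mathrm{agr}(\varphi_{h,\rho(hx)},\varphi_x)=c_e(\varphi_x,\varphi_x)\ge0.99.$$

By (a), all anchors faithful to a good $x$ are coherent and mutually equivalent. Let $\rho'(x)$ be their class, and give all other states the dummy name. This map is Borel, since it suffices to search the finitely many anchors $(h,\rho(hx))$.

If $x$ and $tx$ are both good, their faithful anchors have $c_t\ge0.97$ by (a). Hence $B'_t\rho'(x)=\rho'(tx)$. By (4), the new defect is at most $\delta/2$.

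Finally, both identities in property 2 hold when $x$ is good and $(e,\rho(x))$ is faithful to it. By (2), the symmetry of $\nu$, and Lemma D.1,

$$\mathbb E_x\bigl[1-\mathrm{agr}(\varphi_{e,\rho(x)},\varphi_x)\bigr]\le8\,\mathbb EG\le200\delta/\kappa.$$

Markov's inequality and (4) bound the exceptional probability by $20000\delta/\kappa+\delta/4$. ∎

### D.4 Proof of Theorem 4.1

Start with $\mathcal N_0=\mathcal S$. Set $B^0_ty=M_t(y)$ if $M_{t^{-1}}(M_t(y))=y$, and leave it undefined otherwise. This is a simulator. Under the identity naming its defect is at most $2\varepsilon$, because $\pi$ is symmetric and $P$ is invariant.

Apply the construction of Lemma D.2 a total of $J=\lceil\log_2(K/\pi_{\min})\rceil$ times. The executor proceeds as follows.

1. Apply the $J$ up maps to the query.
2. Follow the plan in the level-$J$ simulator.
3. Apply the $J$ down maps and output the result.

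If an operation is undefined, it outputs the query. All operations are evaluated recursively on demand. Each level multiplies the cost by a constant, so the total is at most $(2K)^c$.

Suppose first that the world is ergodic. If $\varepsilon>\kappa/120000$, the claimed error bound exceeds $1$. Otherwise Lemma D.2 gives namings $\rho_j$ with defects $\delta_j\le2^{1-j}\varepsilon$.

The output is correct if every up map is correct at $x$, every down map is correct at $gx$, and all $K$ top-level transitions are correct along the true trajectory. Each state on that trajectory has law $P$. The error is therefore at most

$$2\sum_{j<J}\frac{20001\,\delta_j}{\kappa}+\frac{K\delta_J}{\pi_{\min}}\le\frac{160008\,\varepsilon}{\kappa}+2\varepsilon\le\frac{C\varepsilon}{\kappa}.$$

For a general world, the ergodic decomposition theorem writes $P$ as a mixture of ergodic invariant measures. The executor does not depend on $P$, and both its error and $\varepsilon$ are linear in $P$. Averaging over the mixture completes the proof. ∎

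## Appendix E. Proof of Section 5

Realize $\Gamma$ as a group of permutations of the disjoint union of the state spaces of all instances. The three types of skills form finite subgroups $X_1,X_2,X_3$. Fix a unitary representation $U$, and let $\Pi_X$ be the projection onto the vectors fixed by a subgroup $X$.

**Pairs of subgroups.** Let $(X,Y)$ be one of $(X_1,X_2)$, $(X_2,X_3)$, and $(X_3,X_1)$. After naming the registers $u,v,w$ appropriately, an element $a\in X$ acts by $u\leftarrow u+\phi_a(v)$, where $\deg\phi_a\le d$. An element $b\in Y$ acts by $v\leftarrow v+\psi_b(w)$, where $\psi_b$ is linear in the coefficient vector of $b$. Thus $b^{-1}ab$ acts by

$$u\leftarrow u+\phi_a(v+\psi_b(w)).$$

These conjugates generate a finite elementary abelian $p$-group $\bar X$, which $Y$ normalizes.

Identify $\bar X$ with its space of increment functions, and its characters with linear functionals $\chi:\bar X\to\mathbb F_p$. Extending $\chi$ linearly to all increment functions shows that $b\mapsto\chi(b^{-1}ab)$ is a polynomial of degree at most $d$. If $\chi\ne0$, this polynomial is nonzero for some $a$. By the Schwartz–Zippel lemma, $\chi$ vanishes on $b^{-1}Xb$ for at most a $d/p$ fraction of $b\in Y$.

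It follows that $\mathbb E_b\,U(b)^{-1}\Pi_XU(b)$ acts by a scalar at most $d/p$ on each nontrivial character space of $\bar X$. Let $z$ be fixed by $Y$ and orthogonal to the vectors fixed by both $X$ and $Y$. Its component in the trivial character space is fixed by both groups, and so is zero. Hence

$$\|\Pi_Xz\|^2=\mathbb E_b\langle U(b)^{-1}\Pi_XU(b)z,z\rangle\le\frac dp\|z\|^2\le\frac1{16}\|z\|^2.$$

On the orthogonal complement of the common fixed vectors, this gives

$$\|\Pi_X+\Pi_Y\|\le1+\|\Pi_X\Pi_Y\|\le\tfrac54.$$

**The gap.** Put $Q_i=I-\Pi_{X_i}$ and $H=Q_1+Q_2+Q_3$. For $i\ne j$, the operator $Q_i+Q_j$ has spectrum in $\{0\}\cup[3/4,2]$. Therefore

$$H^2=\sum_{i<j}(Q_i+Q_j)^2-H\succeq\tfrac32H-H=\tfrac12H.$$

The kernel of $H$ consists of the invariant vectors, and $\Delta=H/6$. Thus $\kappa\ge1/12$.

**The plans.** For a linear map $A$, write $E_{ij}(A)$ for $x_i\leftarrow x_i+Ax_j$. For distinct $i,j,k$,

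$$[E_{ij}(A),E_{jk}(A')]=E_{ik}(AA').$$

This identity gives a plan of constant length for every $E_{ij}(f_k)$ with $f_k$ linear. Splitting a product in half, as in Ben-Or and Cleve (1992), gives the length recurrence $T(K)\le4T(\lceil K/2\rceil)$. This proves part 1.

For part 2, let $f_1$ be the cyclic shift of digits, let $f_2(x)=(x[1],0,\dots,0)$, and let $f_3(x)=(x[1]x[2],0,\dots,0)$. Every matrix unit is a product of $O(\ell)$ copies of $f_1$ and $f_2$. The preceding construction therefore gives polynomial-length plans for adding any digit to a digit in another register. One more commutator handles two digits in the same register.

Gaussian elimination now gives polynomial-length plans for all of $\mathrm{SL}_{3\ell}(\mathbb F_p)$, including the even permutations of digits. Conjugating the skill $x_3\leftarrow x_3+f_3(x_1)$ by these permutations produces a Toffoli gate on any three distinct digits. ∎

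## Appendix F. Limitations

The characterization concerns reversible skills, an invariant state distribution, and exact laws known to the executor. The executor's bookkeeping and equality tests are assumed reliable. The plan is supplied, and we do not address how to find it.

The general lower bound allows infinite state spaces, although Remark 3.2 gives finite ones for libraries that map onto $\mathbb Z$. Every fixed finite group has a positive gap. For finite state spaces, the content of Theorem 4.1 is therefore its uniformity over all worlds that share the same laws.

The constant $C$ is not optimized. The table in Lemma D.1 comes from a compactness argument, so we give no explicit bound on its radius or on the exponent $c$. We report no experiments and do not claim that this executor is practical. Whether nearly linear cost is possible for the three-register library remains open.
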